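# Optimal Minimum Width of Deep Narrow MLPs for Output Dimensions up to a Quarter of the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least width at which deep, narrow multilayer perceptrons (MLPs) approximate all maps from $\mathbb R^n$ to $\mathbb R^m$. For the Sobolev norm $W^{1,\infty}$, Hwang (2025) reduced this problem to a geometric quantity $\Omega(n,m)\le n+m$. He proved equality when $m$ is at most the Radon–Hurwitz number of $n$, which is at most logarithmic in $n$. We prove that $\Omega(n,m)=n+m$ whenever $n\ge(4+\varepsilon)m+C_\varepsilon$, with no arithmetic condition on $n$ or $m$. The lower bound also holds in the uniform norm, for every continuous monotone activation. The proof has two steps. First, we show that saving one neuron would force certain homotopy classes to desuspend. Second, we use flag manifolds and the nilpotence theorem to construct classes that do not.

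## 1 Introduction

Depth can make up for a lack of width, but only down to a threshold. Below this *minimum width*, MLPs of any depth fail to have the universal approximation property (UAP). The threshold depends on the input dimension $n$, the output dimension $m$, the activation and the norm.

The simplest universal architecture stores the input in $n$ neurons and accumulates the output in $m$ more. It is natural to ask when these $n+m$ neurons are all needed.

For the $W^{1,\infty}$ norm, Hwang (2025) identified the minimum width with a quantity $\Omega(n,m)$ defined by embeddings of the cube. His main theorem (Theorem 5.9 there) gives $\Omega(n,m)=n+m$ when $2^{4a+b}\mid n$, $0\le b\le3$ and $m\le 8a+2^b$. This condition forces $m\le 2\log_2n+2$, and for odd $n$ it allows only $m=1$. His paper leaves open the other dimensions and the extension to the uniform norm.

We prove that for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

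$$n\ge(4+\varepsilon)m+C_\varepsilon\quad\Longrightarrow\quad\Omega(n,m)=n+m. \tag{1}$$

Thus, for every $n$, the exact value is known for all $m\le n/4-o(n)$.

The paper makes three contributions.

- We derive a homotopy-theoretic obstruction to width $n+m-1$ that is stable under uniform perturbations. (Lemmas 5.2–5.4)
- We construct the equivariant maps that this obstruction requires, in all large dimensions. (Proposition 5.5)
- We prove (1) and obtain exact minimum widths in both norms, including uniform approximation by ReLU networks. (Theorem 5.6 and Corollary 5.7)

## 2 Related Works

Hanin & Sellke (2017) proved that the uniform minimum width for ReLU lies between $n+1$ and $n+m$. Johnson (2018) and Kidger & Lyons (2020) treated more general activations. Park et al. (2020) settled $(n,m)=(1,2)$. Hwang (2023) settled $(2,2)$ and expressed the uniform problem in terms of embeddings.

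The closest results are the theorem of Hwang (2025) quoted above and that of Chu & Weinkove (2026). The latter gives the uniform minimum width $n+m$ for ReLU when $n\in\{2,3,4,7,8\}$ and $m\le n$. Both use a target function that identifies antipodal points of $S^{n-1}$, so both depend on special properties of $\mathbb{RP}^{n-1}$. Our target functions instead have a fibre with complicated topology.

Several ideas below come from homotopy theory.

- Lemma 5.2 is an application of the Pontryagin–Thom construction.
- Lemma 5.3 uses the classical link between desuspension and the James–Hopf invariant, in the spirit of Kahn & Priddy (1972).
- Divisibility of equivariant maps by Euler classes goes back to Bredon and to Landweber (1969).
- We pass from cobordism to homotopy by the Hopkins–Smith form of the nilpotence theorem of Devinatz et al. (1988). Burklund (2022) used it in a similar way to obtain sublinear bounds.
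- Our divisibility statement is analogous to the Briançon–Skoda theorem. The weights $3$ and $2$ in its proof match the bound for canonical subgroups in Katz (1973).

## 3 Notation and Definition

Throughout, $n,m\ge1$, and $p_{l,m}:\mathbb R^l\to\mathbb R^m$ is the projection onto the first $m$ coordinates.

### 3.1 Deep Narrow MLP

Let $\sigma$ be an activation function or a family of them. The set $\Delta^\sigma_{n,m,w}$ consists of the MLPs from $\mathbb R^n$ to $\mathbb R^m$, of any depth, whose hidden layers have at most $w$ neurons.

Following Hwang (2025), a family is *Leaky-ReLU-like* if it contains $C^1$ functions $\sigma_a$, $a>0$, with two properties. The ratio $\sigma_a(s)/s$ tends to $1$ as $s\to\infty$ and to $a$ as $s\to-\infty$. Also, $\sup|\sigma_a'-1|\to0$ as $a\to1$.

### 3.2 Embeddings

**Definition 3.1.** Let $\Omega(n,m)$ be the least $l\ge m$ such that every $C^1$ map $[0,1]^n\to\mathbb R^m$ equals $p_{l,m}\circ g$ for some $C^1$ limit $g$ of smooth embeddings $[0,1]^n\to\mathbb R^l$.

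Let $\Omega_0(n,m)$ be the least $l\ge m$ such that the maps $p_{l,m}\circ g$, with $g$ a smooth embedding, are uniformly dense in $C([0,1]^n;\mathbb R^m)$.

### 3.3 Spaces with Involution

Let $C_2$ be the group of order two and $\lambda$ its real sign representation. Integers denote trivial representations, and $\rho=1+\lambda$. For a representation $V$, we write $S^V$ for its one-point compactification and $S(V)$ for its unit sphere.

A $C_2$-vector bundle $\xi$ over $S(m\lambda)$ descends to $\mathbb{RP}^{m-1}$. We call $\xi$ *stably trivial* if the descended bundle is. Its Thom space over the sphere is $\mathrm{Th}(\xi)$.

For a pointed space $X$, the group $C_2$ swaps the factors of $X\wedge X$, and $D_2X=(X\wedge X)_{hC_2}$ is the pointed homotopy orbit space. Stable homotopy groups are written $\pi^s_*$.

Let $\mathbb P$ be a model of $\mathbb{CP}^\infty$ that is a topological abelian group, with universal line bundle $\Lambda$. Put $G=\mathbb P\times\mathbb P$, with the swap involution.

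**Definition 3.2 (Degree).** The degree of $\alpha\in\pi^s_{2k}(G_+)$ is the $K$-theory pairing

$$\deg\alpha=\langle\Lambda\boxtimes\Lambda,\alpha\rangle=\big\langle c_1(\Lambda\boxtimes\Lambda)^k/k!,\ \alpha\big\rangle\in\mathbb Z .$$

If $\xi$ has even rank, the degree of an equivariant map $\mathrm{Th}(\xi\oplus V)\to S^V\wedge G_+$ is that of its restriction to one fibre. It is defined up to sign.

The degree is multiplicative for the product induced by the group law of $G$.

## 4 Universal Approximation

### 4.1 Problem Formulation

Let $w^{W^{1,\infty}}_{\min}(n,m,\sigma)$ be the least $w$ for which $\Delta^\sigma_{n,m,w}$ approximates every $C^1$ map in $W^{1,\infty}_{\rm loc}$. Let $w^{L^\infty}_{\min}(n,m,\sigma)$ be the least $w$ for which it approximates every continuous map uniformly on compact sets. We want to compute both numbers.

### 4.2 Networks and Embeddings

The upper bounds we need are known.

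**Theorem 4.1.**

1. (Hwang, 2025, Theorem 4.6.) If $\sigma$ is a Leaky-ReLU-like family of increasing $C^1$ functions, then $w^{W^{1,\infty}}_{\min}(n,m,\sigma)=\Omega(n,m)$.
2. (Hanin & Sellke, 2017; Hwang, 2023.) For ReLU and for the Leaky-ReLU family, $w^{L^\infty}_{\min}(n,m,\sigma)\le n+m$.

For lower bounds we use the following standard observation (Johnson, 2018; Hwang, 2023; Chu & Weinkove, 2026).

**Proposition 4.2.** Let the activations be continuous and monotone, and let $w\ge\max(n,m)$. If $\Delta^\sigma_{n,m,w}$ has the UAP in either norm, then $\Omega_0(n,m)\le w$.

*Proof.* In both cases the networks are uniformly dense in $C([0,1]^n;\mathbb R^m)$. Pad every layer of a network to dimension $w$. Approximate each affine map by an invertible one, and each activation by a smooth function whose derivative never vanishes. The result approximates the network on the cube and has the form $p_{w,m}\circ g$ with $g$ a smooth embedding. □

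## 5 Calculation of $\Omega(n,m)$

### 5.1 Upper Bound of $\Omega(n,m)$

**Lemma 5.1.** $\Omega_0(n,m)\le\Omega(n,m)\le n+m$.

*Proof.* The first inequality holds because $C^1$ maps are uniformly dense. For the second, $p\mapsto(f(p),p)$ is a $C^1$ limit of graphs of smooth maps. □

### 5.2 Lower Bound of $\Omega(n,m)$

An embedding of the cube in $\mathbb R^m\times\mathbb R^{n-1}$ places each fibre of its first component inside $\mathbb R^{n-1}$. In homotopy theory this saving of one dimension is a desuspension.

**Lemma 5.2 (Desuspension).** Suppose $\Omega_0(n,m)<n+m$. For every pointed CW complex $X$ and every $\alpha\in\pi_n(\Sigma^mX)$, there is a map $\alpha':S^{n-1}\to\Sigma^{m-1}X$ whose stable class is $\pm\alpha$.

The proof is in Appendix D.1. The next lemma produces classes that do not desuspend.

**Lemma 5.3 (Quadratic Obstruction).** Let $Y$ be a connected pointed CW complex. Let $\zeta$ be a $C_2$-vector bundle of rank $r\ge1$ over $S(m\lambda)$ such that $\zeta\oplus m\lambda$ is stably trivial, and put $n=r+2m-1$. Let

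$$z:\mathrm{Th}(\zeta\oplus m)\to S^m\wedge Y\wedge Y$$

be equivariant, with restriction $\bar z\in\pi^s_r(Y\wedge Y)$ to a fibre. Suppose no odd integer annihilates the image of $\bar z$ under

$$\pi_r^s(Y\wedge Y)\cong\pi^s_{n-1}(\Sigma^{m-1}Y\wedge\Sigma^{m-1}Y)\longrightarrow\pi^s_{n-1}(D_2\Sigma^{m-1}Y). \tag{2}$$

Then $\Omega_0(n,m)=n+m$.

The proof is in Appendix D.2. We can test the hypothesis with $K$-theory. The parameter $e$ below accounts for the two parities of $n$.

**Lemma 5.4 (Degree Criterion).** Let $u\ge1$ and $e\in\{0,1\}$, with $u+m+e$ even. Let $\xi$ be a $C_2$-vector bundle of even rank over $S(m\lambda)$ such that $\xi\oplus(u+m+3e)\lambda$ is stably trivial. Suppose there is an equivariant map $z:\mathrm{Th}(\xi\oplus u\rho)\to S^{u\rho}\wedge G_+$ of odd degree. Then $\Omega_0(n,m)=n+m$ for

$$n=\operatorname{rank}\xi+2u+2m-1+7e .$$

The proof is in Appendix D.3. It remains to construct maps of odd degree with $\operatorname{rank}\xi$ close to $2m$. Put

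$$\phi=4+8\lambda,\qquad \psi=6+6\lambda .$$

**Proposition 5.5.** For every $\delta>0$ there is a constant $c\ge1$ with the following property. Let $i\ge0$, $l\ge1$, $u\ge c$ and $t\ge(1+\delta)(i+l)+c$ be integers. Then there are a $C_2$-vector bundle $\xi$ over $S(6l\lambda)$ with $\xi\oplus i\phi\cong t\psi$, and an equivariant map

$$z:\mathrm{Th}(\xi\oplus u\rho)\to S^{u\rho}\wedge G_+$$

of odd degree.

The proof is in Appendix C. The flag manifold of $\mathbb C^3$ gives two equivariant classes $h^2$ and $y$, in dimensions $\phi$ and $\psi$, each of degree $\pm1$. The map $z$ is a quotient of an odd multiple of $y^t$ by $h^{2i}$. We perform the division first in complex cobordism, then in stable homotopy, and finally with a bounded number of suspensions.

These results give the main theorem.

**Theorem 5.6.** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

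$$\Omega_0(n,m)=\Omega(n,m)=n+m\qquad\text{whenever } n\ge(4+\varepsilon)m+C_\varepsilon .$$

*Proof.* Choose $\delta\in(0,\frac13)$ with $\frac{4+2\delta}{1-3\delta}\le4+\varepsilon$, and take $c$ from Proposition 5.5. Write $n+1=4i-2d+e$ with $d,e\in\{0,1\}$. Set

$$l=\lceil m/6\rceil,\qquad t=\lceil(1+\delta)(i+l)+c\rceil,\qquad u=8i-6t-m-4d-3e .$$

Since $i\ge n/4$ and $6l\le m+5$,

$$u\ge\tfrac12(1-3\delta)n-(2+\delta)m-6c-20 .$$

Hence $u\ge c$ if we take $C_\varepsilon=(14c+40)/(1-3\delta)$.

Take $\xi$ and $z$ from Proposition 5.5 and restrict them to $S(m\lambda)$. Put $\xi'=\xi\oplus d(2+4\lambda)$. If $d=1$, compose $z$ with the map $h$ of Lemma C.1, using the group law of $G$. That map has dimension $2+4\lambda$ and degree $\pm1$. In either case we obtain an equivariant map $\mathrm{Th}(\xi'\oplus u\rho)\to S^{u\rho}\wedge G_+$ of odd degree.

In $KO(\mathbb{RP}^{m-1})$, the class of $\xi'$ is an integer plus

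$$(6t-8i+4d)\lambda=-(u+m+3e)\lambda .$$

The definition of $u$ shows that $u+m+e$ is even. Finally, $\operatorname{rank}\xi'=12(t-i)+6d$, so

$$\operatorname{rank}\xi'+2u+2m-1+7e=4i-2d+e-1=n .$$

Lemmas 5.4 and 5.1 now give the claim. □

**Corollary 5.7.** Let $n\ge(4+\varepsilon)m+C_\varepsilon$. For continuous monotone activations, the minimum width is at least $n+m$ in both norms. Moreover:

1. $w^{W^{1,\infty}}_{\min}(n,m,\sigma)=n+m$ for every Leaky-ReLU-like family of increasing $C^1$ functions.
2. $w^{L^\infty}_{\min}(n,m,\sigma)=n+m$ for ReLU and for the Leaky-ReLU family.

*Proof.* Combine Theorem 5.6 with Proposition 4.2 for $w=n+m-1$, and then apply Theorem 4.1. □

## 6 Limitation

We do not determine $\Omega(n,m)$ for all pairs, and we do not claim that the ratio $4$ is optimal. In particular, Theorem 5.6 does not recover special cases such as $\Omega(8,8)=16$.

We do not compute $C_\varepsilon$, because the proof uses a vanishing theorem with no explicit rate. The statements about networks require monotone activations.

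## 7 Conclusion

For the activations in Corollary 5.7, all $n+m$ neurons are needed once $m\le n/4-o(n)$. In this range the answer depends neither on the arithmetic of $n$ nor on whether derivatives are approximated. Our obstruction uses only a neighbourhood of one fibre of the target function. Obstructions that use the whole family of fibres might lower the ratio further.

## A Definitions and Notations

### A.1 Modules over $G$

Equivariant homotopy theory is understood in the Borel sense: an equivariant map is an equivalence if its underlying map is one. Out of a $C_2$-complex that is free away from its base point, every Borel map is represented by an equivariant map.

Let $\mathcal U$ be the $\infty$-category of modules over the commutative monoid $G_+$ in pointed $C_2$-spaces. Its stabilization $\mathcal M$ consists of the modules over $\Sigma^\infty G_+$ in spectra with $C_2$-action. In both categories we write $\otimes$ for the relative smash product, $\mathbb 1$ for the unit, and $\Sigma^V=S^V\wedge-$. The dual in $\mathcal M$ is written $D$. An equivariant map $S^V\to S^U\wedge G_+$ extends to a map $\Sigma^V\mathbb 1\to\Sigma^U\mathbb 1$, which we denote by the same letter.

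An object is *finite free* if it is built from finitely many cells $\Sigma^kC_{2+}\wedge\mathbb 1$. The following facts follow by induction on cells.

- A stable map out of a finite free object of $\mathcal U$ exists in $\mathcal U$ after finitely many suspensions. So does a stable null-homotopy of such a map.
- Every finite free object of $\mathcal M$ is a desuspension of one in $\mathcal U$. Its dual is finite free.
- If $Z\in\mathcal M$ is finite free, so is $\Sigma^{\pm V}Z$. Moreover, $(W\wedge Z)^{hC_2}\simeq W\wedge Z_{hC_2}$, naturally in the spectrum $W$ with trivial action.

### A.2 Two Results from Homotopy Theory

For a connected pointed CW complex $X$, let $\mathcal C_kX$ be the space of configurations of little $k$-cubes labelled by $X$. Let $F_2\mathcal C_kX$ be the part with at most two cubes. It contains $X$, and

$$F_2\mathcal C_kX/X\simeq S(k\lambda)_+\wedge_{C_2}(X\wedge X).$$

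Write $QX=\Omega^\infty\Sigma^\infty X$.

**Theorem A.1 (May, 1972; Snaith, 1974).** There is a natural weak equivalence $\mathcal C_kX\to\Omega^k\Sigma^kX$ extending the inclusion of $X$, for $1\le k\le\infty$. The quotient map $F_2\mathcal C_\infty X\to D_2X$ extends to a stable map $QX\to D_2X$.

From now on $MU$ denotes $2$-local complex cobordism, and $\overline{MU}$ is the fibre of the unit $S_{(2)}\to MU$.

**Theorem A.2 (Hopkins–Smith; proved in Mathew, 2018, Section 3).** There is a function $g(k)=o(k)$ with the following property. If $X$ is a connective $2$-local spectrum and $j\le k$, then every class in $\pi_jX$ that lifts to $\overline{MU}^{\wedge g(k)}\wedge X$ is zero.

## B Practical Lemmas

In $\mathcal U$ or $\mathcal M$, say that a map $j:A\to A'$ *kills* $X$ if $j\otimes X$ is null-homotopic.

**Lemma B.1.**

1. If $j$ kills $X$, then it kills every retract of $X\otimes W$. Every map that factors through $j\otimes W$ also kills $X$.
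2. Let $X_1\to X\to X_2$ be a cofibre sequence. If $j_1$ kills $X_1$ and $j_2$ kills $X_2$, then $j_1\otimes j_2$ kills $X$.

*Proof.* Part 1 is immediate. For part 2, write $j_1:A_1\to A_1'$. The map $j_1\otimes X$ is null on $A_1\otimes X_1$, so it factors through $A_1\otimes X_2$. Hence $j_1\otimes j_2\otimes X$ factors through $A_1\otimes j_2\otimes X_2$, which is null. □

## C Proof of Proposition 5.5

### C.1 Main Proof of Proposition 5.5

Write $S_l=S(6l\lambda)$, so that $S_0=\emptyset$. We use the following lemma, proved in Appendices C.2–C.4.

**Lemma C.1.** There are equivariant maps of degree $\pm1$,

$$h:S^{2+4\lambda+\rho}\to S^\rho\wedge G_+,\qquad y:S^{\psi+2\rho}\to S^{2\rho}\wedge G_+,$$

with the following property. Let $h^2:\Sigma^{\phi+2\rho}\mathbb 1\to\Sigma^{2\rho}\mathbb 1$ be the tensor square of $h$, and put $E=S_{1+}\wedge\mathrm{Cone}(h^2)$. For every $\delta>0$ there are integers $1\le B\le M\le(1+\delta)B$, a representation $U$, and a map

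$$\mathbf y:\Sigma^{M\psi+U}\mathbb 1\to\Sigma^U\mathbb 1$$

in $\mathcal U$ of odd degree. This map kills every object that has a filtration with $B$ layers, each a retract of some $W\wedge E$.

*Proof of Proposition 5.5.*

**Step 1: the bundles.** We choose equivariant families of isometric embeddings $\epsilon_i(p):\phi\to\psi^{\oplus\infty}$, for $i\ge1$ and $p\in\bigcup_lS_l$. We require their images to be mutually orthogonal, and $\epsilon_i(p)$ to land in $\psi^{\oplus(i+l)}$ when $p\in S_l$.

They exist by induction on $i$ and then on $l$. Over $S_l$, the complement of the first $i-1$ images in $\psi^{\oplus(i+l)}$ has rank $12l+12$. Its space of $12$-frames is $(12l-1)$-connected, while $S_l/C_2$ has dimension $6l-1$. So there is no obstruction to extending $\epsilon_i$ from $S_{l-1}$ to $S_l$.

For $i+l\le t$, and also for $i=0$ and any $l$, let $\xi^t_i$ be the complement of the first $i$ images in $\psi^{\oplus t}$ over $S_l$. Put

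$$A^t_{i,l}=\mathrm{Th}(\xi_i^t|S_l)\wedge\Sigma^{2\rho}\mathbb 1 .$$

There are inclusions $A^t_{i,l-1}\to A^t_{i,l}$. Since $\xi^t_{i-1}=\xi^t_i\oplus\phi$, the map $h^2$ induces maps $A^t_{i-1,l}\to A^t_{i,l}$. These maps form a strictly commutative diagram.

**Step 2: a filtration.** For $s\le t$, let $H^t_s$ be the homotopy colimit of this diagram over the pairs $(i,l)$ with $i+l\le s$ or $i=0$. Because $\bigcup_lS_l$ is contractible,

$$H_0^t\simeq\Sigma^{t\psi+2\rho}\mathbb 1 .$$

By construction, $H^{t+M}_s=\Sigma^{M\psi}H^t_s$.

The quotient $H^t_s/H^t_{s-1}$ is a wedge indexed by the pairs $i,l\ge1$ with $i+l=s$. Each summand is the total cofibre of the square with corners $(i-1,l-1)$ and $(i,l)$, namely

$$\Theta\wedge\mathrm{Cone}(h^2),\qquad \Theta=\mathrm{Th}(\xi^t_i|S_l)/\mathrm{Th}(\xi^t_i|S_{l-1}).$$

Normalizing the last six coordinates gives an equivariant map $S_l\setminus S_{l-1}\to S_1$. Its graph exhibits $\Theta$ as a retract of $S_{1+}\wedge\Theta$. Hence $H_s^t/H^t_{s-1}$ is a retract of some $W\wedge E$. By Lemma C.1, $\mathbf y$ kills $H^t_{s+B}/H^t_s$ whenever $s+B\le t$.

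**Step 3: induction.** Put $s_r=rB$ and $t_r=B+rM$, so that $s_r+B\le t_r$. We construct maps

$$g_r:\Sigma^{U+1}H^{t_r}_{s_r}\to\Sigma^{U+1+2\rho}\mathbb 1$$

whose restrictions to $\Sigma^{U+1}H_0^{t_r}$ have odd degree. For $g_0$, take the composite of $B$ suspensions of $y$.

Given $g_r$, write $H=H^{t_r}_{s_r}$ and $H'=H^{t_r}_{s_r+B}$. Then $\Sigma H'$ is the cofibre of the connecting map $\partial:H'/H\to\Sigma H$. By naturality,

$$(\mathbf y\otimes\Sigma H)\circ\Sigma^{M\psi+U}\partial\simeq\Sigma^U\partial\circ(\mathbf y\otimes H'/H),$$

and the right side is null. Therefore $g_r\circ(\mathbf y\otimes\Sigma H)$ extends over

$$\Sigma^{M\psi+U+1}H'=\Sigma^{U+1}H^{t_{r+1}}_{s_{r+1}} .$$

Call the extension $g_{r+1}$. The degree is multiplied by $\pm\deg\mathbf y$, so it remains odd. The target has not been suspended further.

**Step 4: conclusion.** Given $i$ and $l$, let $r=\lceil(i+l)/B\rceil$. Then

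$$i+l\le s_r,\qquad t_r\le(1+\delta)(i+l)+B+M .$$

Restrict $g_r$ to $\Sigma^{U+1}A^{t_r}_{i,l}$. On a fibre, composing this restriction with $h^{2i}$ gives a map of odd degree. So the restriction itself has odd degree.

Choose $c\ge B+M$ so large that $c\rho$ contains $U+1+2\rho$. For $t$ and $u$ as in the proposition, compose with $t-t_r$ further copies of $y$, and suspend until the target is $\Sigma^{u\rho}\mathbb 1$. This gives the required map with $\xi=\xi_i^t$. □

### C.2 The Maps $h$ and $y$

Let $\mathcal H$ be the space of traceless Hermitian $3\times3$ matrices, with involution $\tau H=-\overline H$. As a representation, $\mathcal H=3+5\lambda$. Let $\mathrm{Fl}\subset\mathcal H$ consist of the matrices with eigenvalues $1,0,-1$. It is a regular level set of $(\operatorname{tr}H^2,\det H)$, so its normal bundle is the product bundle with fibre $\rho$.

Let $L_\pm$ be the eigenline bundles for $\pm1$. Choose $\gamma:\mathrm{Fl}\to\mathbb P$ classifying $L_+^*$. Then $\gamma\tau$ classifies $L_-$. The manifold $\mathrm{Fl}$ is the hypersurface of bidegree $(1,1)$ in $\mathbb{CP}^2\times\mathbb{CP}^2$, and these are its two hyperplane bundles. Consequently

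$$\int_{\mathrm{Fl}}c_1(L_+^*\otimes L_-)^3=\pm6 . \tag{3}$$

Let $h$ be the Pontryagin–Thom map of $(\gamma,\gamma\tau):\mathrm{Fl}\to G$. By (3), $\deg h=\pm1$.

Next give $\mathrm{Fl}\times\mathrm{Fl}\subset\mathcal H\times\mathcal H$ the swap involution. The ambient representation is $8\rho$ and the normal bundle has fibre $2\rho$. Let $y$ be the Pontryagin–Thom map of

$$(H,H')\mapsto(\gamma H+\gamma\tau H',\ \gamma H'+\gamma\tau H)\in G .$$

Let $\beta\in\pi_2^s(\mathbb P_+)$ be the class of the round sphere $S^2\subset\mathbb R^3$, mapped to $\mathbb P$ by a generator of $\pi_2$. The fixed set of $G$ is a copy of $\mathbb P$. The following identities hold in rational homology.

- **(i)** The underlying class of $y$ is $\pm$ that of $h^2$. To see this, substitute $H'=\tau H''$. In particular, $\deg y=\pm1$.
- **(ii)** The fixed-point map of $h$ has class $\pm2\beta$. Indeed, $\mathrm{Fl}^\tau$ is a round $2$-sphere, which $L_+$ maps diffeomorphically onto the conic of isotropic lines in $\mathbb{CP}^2$.
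- **(iii)** The fixed-point map of $y$ has class $\pm\beta^3$. It is represented by $\gamma+\gamma\tau:\mathrm{Fl}\to\mathbb P$, so this follows from (3).

The groups $MU_*(\mathbb P)$ and $MU_*(G)$ are torsion free, and rational stable homotopy is rational homology. So (i)–(iii) also hold for the Hurewicz images in $MU$-homology.

### C.3 Divisibility in Complex Cobordism

Put $\mathcal B=\pi_*(MU\wedge\mathbb 1)^{hC_2}$. The representation $2\lambda$ is complex. By the Thom isomorphism, an equivariant class of dimension $2p+2q\lambda$ therefore defines an element of $\mathcal B_{2p+2q}$. Let $x\in\mathcal B_{-2}$ be the Euler class of $2\lambda$.

**Lemma C.2.** For every $\delta>0$ there are integers $1\le B_1\le M_1\le(1+\delta)B_1$ such that $y^{M_1}\in(h^2,x^3)^{B_1}$ in $\mathcal B$.

*Proof.*

**Step 1: the ring $\mathcal B$.** The group $C_2$ permutes a $\mathbb Z_{(2)}$-basis of $MU_*(G)$. Hence the homotopy fixed point spectral sequence is concentrated in even bidegrees and collapses. In particular, $\mathcal B$ is concentrated in even degrees.

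Multiplication by $x$ induces the periodicity map $H^s(C_2;-)\to H^{s+2}(C_2;-)$. This map is onto for $s\ge0$ and injective for $s>0$. The filtration is complete and Hausdorff, so:

- the kernel of the restriction $\mathcal B\to MU_*(G)$ is $x\mathcal B$;
- an element annihilated by a power of $x$ is annihilated by $x$.

By (i), it follows that

$$y=\pm h^2+xw\quad\text{for some }w\in\mathcal B. \tag{4}$$

Let $\mathcal B'$ be the quotient of $\mathcal B$ by the annihilator of $x$. Multiplication by $x$ is injective on $\mathcal B'$. The $2$-series of $x$ vanishes, and it has the form $x(2-xv)$ with $v\equiv[\mathbb{CP}^1]\pmod x$. Thus $2=xv$ in $\mathcal B'$.

**Step 2: fixed points.** The $E_\infty$ structure of $MU$ gives the external squaring operation

$$P:MU_{2k}(\mathbb P)\to\mathcal B_{4k}.$$

It is multiplicative, and it is additive modulo transfers. Transfers are annihilated by $x$, so $P$ is a ring homomorphism into $\mathcal B'$. Put $\hat\beta=P(\beta)$.

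Let $\Delta:MU_*(\mathbb P)\to\mathcal B'$ be induced by the diagonal. Consider an equivariant map $S^{2p+2q\lambda+V}\to S^V\wedge G_+$, with class $\alpha$ and fixed-point class $\alpha_0$. Restricting to fixed points and cancelling powers of $x$ gives $x^q\alpha=\pm\Delta\alpha_0$ in $\mathcal B'$. By (ii) and (iii),

$$x\hat\beta=\pm\Delta\beta,\qquad x^2h=\pm2\Delta\beta,\qquad x^3y=\pm\Delta\beta^3 .$$

Therefore

$$h=\pm v\hat\beta,\qquad y=\pm\hat\beta^3\qquad\text{in }\mathcal B'. \tag{5}$$

**Step 3: a valuation estimate.** We claim that, for every power of two $N$,

$$\hat\beta^N\in(v^2,x)^{N-1}\quad\text{in }\mathcal B'. \tag{6}$$

We compute in the summand $BP$ of $MU$. Its logarithm is $\sum_k\ell_kT^{2^k}$, with $\ell_0=1$. The Hazewinkel generators satisfy $2\ell_k=\sum_{j<k}\ell_jv_{k-j}^{2^j}$, and $v_1=[\mathbb{CP}^1]$ (Ravenel, 1986, Appendix A2).

Let $\omega$ be the monomial valuation on $\mathbb Q[v_1,v_2,\dots]$ with

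$$\omega(2)=3,\qquad\omega(v_1)=2,\qquad\omega(v_k)=0\quad(k\ge2).$$

Then $\omega(\ell_1)=-1$ and $\omega(\ell_2)\ge-3$. For $k\ge3$, induction gives $\omega(\ell_k)\ge-2-2^{k-1}\ge1-2^k$. So the coefficient of $T^j$ in the logarithm has valuation at least $1-j$. Series $T+\cdots$ with this property form a group under composition, so the exponential has it too.

The class $\beta^N$ is represented by the framed manifold $(S^2)^N$. The coordinate of $BP^*(\mathbb P)$ pulls back to $\exp(T_1+\dots+T_N)$, where $T_j^2=0$. Hence the coefficients of $\beta^N$ in the standard basis of $BP_*(\mathbb P)$ are

$$N!\,[T^N]\exp(T)^j,\qquad j\ge1 .$$

Each has valuation at least $3(N-1)+1-N=2N-2$. So each is a sum of multiples of monomials $2^av_1^b$ with $3a+2b\ge2N-2$.

Now $P(2)=2=xv$. Also $P(v_1)\equiv v^2\pmod x$, because both sides restrict to $v_1^2$. Thus

$$P(2^av_1^b)\in(v^2,x)^{a+\lfloor a/2\rfloor+b}\subset(v^2,x)^{N-1},$$

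which proves (6).

**Step 4: iteration.** For real $s$, let $\mathcal F^s$ be the ideal generated by the elements $h^{2i}x^l$ with $3i+l\ge s$. Fix a power of two $N\ge2$ and put $\kappa=1-1/N$.

For $q\ge3N$, equations (5) and (6) express $\hat\beta^q$ in $\mathcal B'$ as a combination of the elements

$$h^{2i}x^{N-1-i}\hat\beta^{\,q-N-2i},\qquad0\le i<N .$$

Here $h^{2i}x^{N-1-i}\in\mathcal F^{N+2i-1}\subset\mathcal F^{\kappa(N+2i)}$. Induction on $q$ gives $\hat\beta^q\in\mathcal F^{\kappa(q-3N)}$ in $\mathcal B'$ for all $q\ge0$. By (5), $xy^q\in\mathcal F^{3\kappa(q-N)}$ in $\mathcal B$. Now (4) gives

$$y^q=(\pm h^2)^q+\sum_{p<q}(\pm h^2)^{q-1-p}\,xwy^p\ \in\ \mathcal F^{3\kappa(q-N-1)}\subset(h^2,x^3)^{\lfloor\kappa(q-N-1)\rfloor}.$$

Take $N$ large, and then $M_1=q$ large. □

### C.4 Proof of Lemma C.1

In $\mathcal M$, let $K=E\otimes DE$ be the endomorphism algebra of $E$. It is finite free. Let $\iota:\mathcal I\to\mathbb 1$ be the fibre of its unit.

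The map $\iota$ kills $K$, because $K\to K\otimes K$ is split injective. The object $\mathbb 1/\mathcal I^{\otimes k}$ has a filtration with layers $\mathcal I^{\otimes p}\otimes K$ for $0\le p<k$. So it is finite free, and $\iota^{\otimes k}$ kills it by Lemma B.1.

**Step 1: $h^2$ and $x^3$ act as zero on $MU\wedge E$.** For $x^3$, this holds because $6\lambda$ has a nowhere vanishing section over $S_1$.

For $h^2$, work in modules over $R=MU\wedge\mathbb 1$, and regard $h^2$ as a map $\Sigma^{12}R\to R$. Its action on its own cone is induced by a square whose four sides are all multiplication by $h^2$. The identity of $\Sigma^{12}R$ is a diagonal that makes both triangles commute. The resulting homotopy differs from that of the square by an element of $\mathcal B_{25}=0$. So the square has a diagonal filler, and the induced map of cones is null.

It follows that $h^2$ and $x^3$ lift to $MU\wedge\mathcal I$. Take $M_1,B_1$ from Lemma C.2 for a small $\delta'>0$, and put $\mathcal I_1=\mathcal I^{\otimes B_1}$. Then $y^{M_1}$ lifts to $MU\wedge\mathcal I_1$. Hence

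$$y^{M_1}\text{ kills }MU\wedge(\mathbb 1/\mathcal I_1). \tag{7}$$

**Step 2: removing $MU$.** We localize at $2$ in this step. For a large integer $N$, put

$$k=\lceil\delta'N\rceil,\qquad B=B_1N,\qquad M=M_1(N+k),\qquad Z=\mathbb 1/\mathcal I^{\otimes B}.$$

The tensor product of the two evident filtrations gives $(S/\overline{MU}^{\wedge k})\wedge Z$ a filtration with $N+k-1$ layers. Each layer is a finite sum of objects

$$\overline{MU}^{\wedge q}\wedge MU\wedge\mathcal I_1^{\otimes p}\otimes(\mathbb 1/\mathcal I_1).$$

By (7) and Lemma B.1, $y^M$ kills $(S/\overline{MU}^{\wedge k})\wedge Z$.

Since $Z$ is finite free, the image of $y^M$ in $Z$ is a class in $\pi_0X$, where $X=(\Sigma^{-M\psi}Z)_{hC_2}$. We have just shown that this class lifts to $\overline{MU}^{\wedge k}\wedge X$.

The object $\mathcal I$ is bounded below and does not depend on $N$. So the homotopy of $X$ vanishes below degree $-O(N)$. Since $k\ge\delta'N$, Theorem A.2 shows that the class is zero for large $N$. Choosing $\delta'$ small and $N$ large also ensures $B\le M\le(1+\delta)B$.

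Without localizing, the conclusion is that some odd multiple of $y^M$ lifts to $\mathcal I^{\otimes B}$. By duality, this multiple factors stably through a suspension of $(D\iota)^{\otimes B}$.

**Step 3: returning to $\mathcal U$.** The map $D\iota$ fits into a cofibre sequence

$$DK\to\mathbb 1\xrightarrow{D\iota}D\mathcal I .$$

It kills $E$, since $DK\otimes E\to E$ has a section by the triangle identity for duality.

Both $DK$ and $E$ are finite free. So for some $b$ there is a map $j:\Sigma^b\mathbb 1\to J$ in $\mathcal U$ that stabilizes to $\Sigma^bD\iota$, has finite free cofibre, and kills $E$ in $\mathcal U$.

The cofibre $T$ of $j^{\otimes B}$ is also finite free. Consider the cofibre sequence

$$T\xrightarrow{\partial}\Sigma^{bB+1}\mathbb 1\to\Sigma J^{\otimes B}.$$

The odd multiple of $y^M$ from Step 2 is represented by a map $\mathbf y_0:\Sigma^{M\psi+2\rho}\mathbb 1\to\Sigma^{2\rho}\mathbb 1$ in $\mathcal U$. By Step 2, the composite

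$$\Sigma^{bB+1}\mathbf y_0\circ\Sigma^{M\psi+2\rho}\partial$$

is stably null. Its source is finite free, so it is null after finitely many suspensions.

Thus some suspension $\mathbf y$ of $\mathbf y_0$ factors in $\mathcal U$ through a suspension of $j^{\otimes B}$. By Lemma B.1, $\mathbf y$ kills every object with a filtration of the stated kind. Its degree is odd. □

## D Proofs of Topological Lemmas

### D.1 Proof of Lemma 5.2

By compactness we may assume that $X$ is finite. View $\alpha$ as a map $[0,1]^n\to S^m\wedge X$ that sends the boundary to the base point $*$. Where $\alpha\ne*$, write

$$\alpha=(\alpha_1,\alpha_2)\in\mathbb R^m\times(X\setminus *).$$

Choose $\chi:X\to X$, pointed homotopic to the identity, that is constant near $*$. Let $A$ be the compact set where $|\alpha_1|\le3$ and $\alpha_2$ lies in the closure of $\{\chi\ne*\}$. Extend $\alpha_1|_A$ to a continuous map $f:[0,1]^n\to\mathbb R^m$.

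On $\{|f|<3\}$, define $\varphi=\chi\alpha_2$ on $A$ and $\varphi=*$ elsewhere. This map is continuous, and it equals $*$ on the boundary of the cube. Let $[\,\cdot\,]$ denote the collapse of the complement of the open unit ball. Then $\alpha$ is homotopic to

$$p\mapsto[f(p)]\wedge\varphi(p).$$

By hypothesis, there is a smooth embedding of the cube in $\mathbb R^m\times\mathbb R^{n-1}$ whose first component is within $1/2$ of $f$. Its normal bundle is trivial. So it extends to an embedding

$$\Psi=(\Psi_1,\Psi_2):[0,1]^n\times D^{m-1}\to\mathbb R^m\times\mathbb R^{n-1},\qquad|\Psi_1(p,v)-f(p)|<1 .$$

For $a\in\mathbb R^m$ with $|a|\le1$, define $\alpha'_a:S^{n-1}\to S^{m-1}\wedge X$ by

$$\alpha'_a(b)=\begin{cases}[v]\wedge\varphi(p)&\text{if }(a,b)=\Psi(p,v),\\ *&\text{otherwise.}\end{cases}$$

This is jointly continuous in $(a,b)$, because the first formula gives $*$ on the boundary of $[0,1]^n\times D^{m-1}$.

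For $s\in[0,1]$, consider the maps $(a,b)\mapsto[a]\wedge\alpha'_{sa}(b)$. At $s=0$ we obtain $\Sigma^m\alpha'_0$. At $s=1$ we obtain the collapse of $S^{n+m-1}$ onto the image of $\Psi$, which has degree $\pm1$, followed by

$$(p,v)\mapsto[\Psi_1(p,v)]\wedge[v]\wedge\varphi(p).$$

The straight-line homotopy from $\Psi_1$ to $f$ turns the last map into $\pm\Sigma^{m-1}\alpha$. This homotopy is well defined because its first factor is $*$ wherever $|f|\ge2$. So $\alpha'=\alpha_0'$ has the required stable class. □

### D.2 Proof of Lemma 5.3

Put $Z=S(m\lambda)_+\wedge_{C_2}(Y\wedge Y)$, and embed $\mathbb{RP}^{m-1}$ in $\mathbb R^n$. Its normal bundle is stably $-m\lambda$ and has rank $r+m>m$. It is therefore isomorphic to the bundle descended from $\zeta\oplus m$. The Pontryagin–Thom collapse, followed by the Thom diagonal and $z$, gives a class

$$\theta\in\pi_n(\Sigma^mZ).$$

The diagonal $S^{m-1}\to S^{m-1}\wedge S^{m-1}=S^{(m-1)\rho}$ induces a map $\mu:\Sigma^{m-1}Z\to D_2\Sigma^{m-1}Y$. Stably, $\mu\theta$ is the composite

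$$S^{n-1}\to\mathrm{Th}\big(\zeta\oplus(m-1)\big)/C_2\to\mathrm{Th}\big(\zeta\oplus(m-1)\rho\big)/C_2\to D_2\Sigma^{m-1}Y,$$

where the last map is induced by $z$. The third space has its bottom cell in dimension $r+2m-2=n-1$. The composite of the first two maps is an odd multiple of this cell, because $w_1(\lambda)^{m-1}\ne0$ on $\mathbb{RP}^{m-1}$. So $\mu\theta$ is an odd multiple of the image of $\bar z$ under (2). By hypothesis, $\mu\theta\ne0$ stably.

Let $F=F_2\mathcal C_mY$, with quotient map $\pi:F\to Z$. By Theorem A.1 there is a retraction $\mathrm{ev}:\Sigma^mF\to\Sigma^mY$. The sum

$$\mathrm{ev}+\Sigma^m\pi:\Sigma^mF\to\Sigma^mY\vee\Sigma^mZ$$

is a homology isomorphism of simply connected spaces, hence a weak equivalence. Choose $\alpha\in\pi_n(\Sigma^mF)$ with $\mathrm{ev}\circ\alpha=0$ and $\Sigma^m\pi\circ\alpha=\theta$.

Suppose $\Omega_0(n,m)<n+m$, and take $\alpha':S^{n-1}\to\Sigma^{m-1}F$ from Lemma 5.2. Inserting the suspension coordinate into every label defines

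$$\Phi:\Sigma^{m-1}F\to F_2\mathcal C_\infty(\Sigma^{m-1}Y)\to Q\Sigma^{m-1}Y .$$

This map is adjoint to a suspension of the stable map $\mathrm{ev}$. Thus $\Phi\alpha'$ corresponds to the stable class $\pm\,\mathrm{ev}\circ\alpha=0$, so it is null-homotopic.

On the other hand, $\Phi$ followed by the stable map of Theorem A.1 is $\mu\circ\Sigma^{m-1}\pi$. This sends $\alpha'$ to $\pm\mu\theta\ne0$, a contradiction. Lemma 5.1 now gives $\Omega_0(n,m)=n+m$. □

### D.3 Proof of Lemma 5.4

Put $Y=S^u\wedge\mathbb P_+$, so that $Y\wedge Y=S^{u\rho}\wedge G_+$. The equivariant line bundle $\Lambda\boxtimes\Lambda$ defines an equivariant map $\kappa:\Sigma^\infty G_+\to KU$, where $KU$ has the trivial action.

**The case $e=0$.** We apply Lemma 5.3 to $\zeta=\xi\oplus u\rho$ and $\Sigma^mz$. The number $q=u+m-1$ is odd, and $\kappa$ induces

$$D_2\Sigma^{m-1}Y=(S^{q\rho}\wedge G_+)_{hC_2}\to KU\wedge\Sigma^q(\mathbb{RP}^\infty/\mathbb{RP}^{q-1}).$$

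This map sends the image of $\bar z$ to $\pm\deg z$ times the $K$-homology class of the bottom cell.

The reduced integral homology of $\mathbb{RP}^\infty/\mathbb{RP}^{q-1}$ is $\mathbb Z/2$ in degrees $q,q+2,\dots$ and zero otherwise. So the Atiyah–Hirzebruch spectral sequence collapses, and the bottom cell has order exactly $2$. Since $\deg z$ is odd, Lemma 5.3 applies.

**The case $e=1$.** Let $\Gamma$ be the fibre of $S\to S[1/2]$, where $S$ is the sphere spectrum. Then $\pi_{-1}\Gamma=\mathbb Z[1/2]/\mathbb Z$. If $X[1/2]=0$, every map $X\to S$ lifts uniquely to $\Gamma$, and the same holds equivariantly. We use this twice.

First, $\Gamma\wedge\Gamma\to S$ lifts to an equivariant equivalence from $\Gamma\wedge\Gamma$, with the swap action, to $\Gamma$, with the trivial action.

Second, the spectrum $(S^{-\lambda})_{hC_2}=\mathbb{RP}^\infty_{-1}$ has $2$-torsion homology. So the composite $\mathbb{RP}_{-1}^\infty\to\mathbb{RP}_+^\infty\to S$ lifts to $\Gamma$. On the skeleton $S^{-1}\cup_2e^0$ this composite is the pinch map, so the lift sends the bottom cell to $1/2$. By adjunction, we obtain an equivariant map $S^{-\lambda}\to\Gamma$ with underlying class $1/2$.

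Let $A$ be a $2$-connected Moore space with $\Sigma^\infty A=\Sigma^4\Gamma$. The two lifts give a stable equivariant map $S^{4+3\lambda}\to A\wedge A$. Over $S(m\lambda)$ it is represented by an equivariant map of spaces

$$w:S(m\lambda)_+\wedge S^{4+3\lambda+m}\to S^m\wedge A\wedge A .$$

This follows from the Freudenthal theorem, since the source is a free complex of dimension $2m+6$ and the target is $(m+5)$-connected.

We apply Lemma 5.3 to the space $Y\wedge A$, the bundle $\zeta=\xi\oplus u\rho\oplus(4+3\lambda)$, and the fibrewise smash product of $z$ and $w$. Now $q=u+m+3$ is even, so $q\rho$ is complex. Its $K$-theory Thom class and $\kappa$ give a stable map

$$D_2\Sigma^{m-1}(Y\wedge A)\simeq\Gamma\wedge(S^{q\rho}\wedge G_+)_{hC_2}\to\Gamma\wedge KU .$$

Up to Bott periodicity, this map sends the class of a fibre to

$$\tfrac12\deg z\in\pi_{-1}(\Gamma\wedge KU)=\mathbb Z[1/2]/\mathbb Z .$$

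This element has order $2$, so Lemma 5.3 applies again. □
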